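# Exponential Lower Bounds for Following the First Buckling Branch of a Beam with Point Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** The buckled states of a uniform clamped beam with one- and two-sided point supports solve a variational inequality. We show that with fewer than $40N$ supports the branch bifurcating from the largest eigenvalue can pass through $2^N$ contact sets, although it consists of unique absolute maxima and is parametrized by the norm. It is NP-hard to decide whether a given support loses contact between two given points of such a branch. For Hermite cubic elements with nodes at the supports, Mittelmann's Newton-type algorithm with a small regularization constant can need exponentially many iterations for one continuation step. The supports have rational positions of polynomial encoding length, but some of their distances are exponentially small.

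Subject Classifications: 65K15, 65P30, 68Q17, 74G60

## 1. Introduction

We study the cost of following a branch of solutions of

$$u\in K,\qquad \lambda g'(u)(v-u)\ge f'(u)(v-u)\quad\forall v\in K, \tag{1.1}$$

where

$$f(u)=\int_0^1\big(\sqrt{1+u'^2}-1\big),\quad g(u)=\tfrac12\int_0^1u''^2,\quad K=\{u\in H:\ u\ge0\text{ on }C,\ u\le0\text{ on }D\}. \tag{1.2}$$

Here $H\subset H_0^2(0,1)$, and $C,D\subset(0,1)$ are finite sets of supports. Those in $C\cap D$ are two-sided. Maxima of $f$ on $K\cap\partial S_\rho$, where $\partial S_\rho=\{g=\rho^2/2\}$, solve (1.1). For $\rho\to0$ the absolute maxima bifurcate from the largest eigenvalue $\lambda_1=\max_{K\setminus\{0\}}\int u'^2/\int u''^2$ of the linearized inequality.

After a gradient method in [12], Mittelmann [11] proposed an active-set Newton method with $\rho$ as continuation parameter. For (1.2) with two supports it needed two to four iterations per step, even for very large steps. Local continuation was studied further in [10]. We ask whether this efficiency can be turned into a bound that is polynomial in the number of supports. It cannot, and unless P = NP no other method can determine in polynomial time whether a support loses contact during a step.

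Exponentially long paths are known for parametric linear and convex quadratic programs [13, 4, 9]. Hardness results are known for the course of the simplex method [3], for homotopy methods [6], and for Lipschitz constants of parametric quadratic programs [8]. An exponential example for the Lawson–Hanson active-set method was obtained recently in [2]. In these constructions a matrix, a network or a circuit is designed for the purpose. In (1.2) both functionals are fixed, and only points on a line may be chosen. Such structure can make a difference: tridiagonal P-matrix complementarity problems are solvable in polynomial time [5], and the iteration growth described for obstacle problems in [14] is a doubling per mesh refinement. We know of no earlier superpolynomial lower bound for (1.1), (1.2).

Our construction rests on one mechanical fact. A short span transmits a bending moment with one sign when it touches a support at its midpoint, and with the opposite sign when it does not. A chain of such spans folds a signal repeatedly, as in the classical exponential examples. Since the problem is not convex, the main task is to place this behavior on the branch of absolute maxima issuing from $\lambda_1$.

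The remaining sections are

2. Lower bounds for path following
3. Construction of the beam
4. The bifurcating branch
5. Contact sets along the branch
6. Long paths and NP-hardness
7. The number of Newton steps

## 2. Lower Bounds for Path Following

Throughout, $H$ is either $H_0^2(0,1)$ or its subspace $H_h$ of $C^1$ piecewise cubics with interior nodes $C\cup D$. Integrals are evaluated exactly. Let $V=\{u\in H:u=0\text{ on }C\cap D\}$. The *contact set* of $u$ is the set of supports at which $u$ vanishes.

**Definition 2.1.** An instance $(C,D,\rho_1,\rho_2)$ with $0<\rho_1<\rho_2$ is *regular* if the following hold.

(a) For $0<\rho\le\rho_2$, $f$ has exactly one absolute maximum $u_\rho$ on $K\cap\partial S_\rho$. This solution and its eigenvalue $\lambda_\rho$ depend continuously on $\rho$, and $\lambda_\rho\to\lambda_1$ as $\rho\to0$.

(b) For $\rho_1\le\rho\le\rho_2$, the form $\lambda_\rho g''-f''(u_\rho)$ is coercive on $V$.

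By (b), the energy $\lambda_\rho g-f$ is uniformly convex near $u_\rho$ in all admissible directions. Thus instability plays no part in the following results.

**Theorem 2.2.** *For either choice of $H$ and every $N\ge1$ there is a regular instance with fewer than $40N$ supports for which $u_\rho$, $\rho_1\le\rho\le\rho_2$, has at least $2^N$ different contact sets. The supports are rational and computable in time polynomial in $N$.*

Since $J$ supports admit at most $2^J$ contact sets, the worst case is $2^{\Theta(J)}$.

**Theorem 2.3.** *For either choice of $H$ the following problem is NP-hard. Given a rational instance in binary encoding, promised to be regular, and one of its supports, decide whether $u_\rho$ is out of contact with this support for some $\rho\in[\rho_1,\rho_2]$.*

A method might pass over many contact sets in one large step. We therefore also examine algorithm (4.3) of [11]. Its unknowns are the nodal values and slopes in $H_h$, with the values on $C\cap D$ eliminated.

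**(2.4) One iteration of the algorithm.** Let $u\in K\cap\partial S_\rho$.

1. Set $\lambda=f'(u)u/\rho^2$. The *reaction* at a one-sided support in contact is the derivative of $\lambda g-f$ with respect to the nodal value there, in the admissible direction.
2. If some reaction is negative, a test decides whether the support with the most negative reaction is released. No release takes place directly after a shortened step, unless the gradient of $\lambda g-f$ in the free variables vanishes.
3. Compute the Newton step in the free variables for $\lambda g'=f'$, $g=\rho^2/2$. The Hessian $\lambda g''-f''$ is shifted if on the tangent space it has an eigenvalue below a given $\delta>0$.
4. Take the full step, or shorten it to remain in $K$. Rescale the result to $\partial S_\rho$.

The restriction in step 2 is how we read the flag $\mu_k$ of [11], in accordance with Lemma 4.5 there. The form of the test is immaterial below. The Armijo rule of [11] accepts the steplength 1, because $f$ is convex and the step is an ascent direction.

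**Theorem 2.5.** *For $H=H_h$, the instance of Theorem 2.2, which has fewer than $80N$ unknowns, can be chosen with the following property. There are $\rho'<\rho''$ in $[\rho_1,\rho_2]$ such that, in exact arithmetic and for all sufficiently small $\delta$, algorithm (2.4) started from $(\rho''/\rho')u_{\rho'}$ needs at least $F_{N+2}-1$ iterations to reach the contact set of $u_{\rho''}$. Here $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.*

**Remark 2.6.** The examples use two-sided supports, exponentially small distances and an exponentially short interval $[\rho_1,\rho_2]$. We claim nothing for equidistant meshes with few nodes. Theorem 2.3 concerns a piece of the branch and does not assert that a single $u_\rho$ is hard to compute.

All three theorems come from one construction. Let $n\ge1$, $M=2n+1$ and $S(z)=\max\{z,-8z\}$. For constants $c_1,\dots,c_M$ consider

$$\begin{aligned}
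\zeta_1&=c_1+t,&\zeta_k&=c_k+s_{k-1}\quad(1<k\le n),\\
\zeta_M&=c_M+2t,&\zeta_k&=c_k+s_{k+1}\quad(n+2\le k<M),\\
&&\zeta_{n+1}&=c_{n+1}+s_n+s_{n+2}.
\end{aligned}\tag{2.7}$$

Let $\zeta(t)$ be the solution for $s_k=S(\zeta_k)$. For $I\subset\{1,\dots,M\}$, let $\zeta^I(t)$ be the solution for $s_k=\zeta_k$ when $k\in I$ and $s_k=-8\zeta_k$ when $k\notin I$. Put $\Gamma=2^n(1+\max|c_k|)$.

**Proposition 2.8.** *There is an absolute constant $c'$ with the following property. From rational $c_k$ and rational $0<\kappa\le\Gamma^{-c'}$ one can compute in polynomial time $10M-2$ rational supports, among them $M$ one-sided supports called switches, and a decreasing function $\rho(t)$, $|t|\le1$, such that:*

*(a) $\rho(t)^2$ is affine, and its coefficients are rational up to a possible common factor $\pi^2$;*

*(b) $(C,D,\rho(1),\rho(-1))$ is regular;*

*(c) $u_{\rho(t)}$ touches switch $k$ if $\zeta_k(t)\ge\sqrt\kappa$, and does not touch it if $\zeta_k(t)\le-\sqrt\kappa$.*

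The proposition is proved in the next three sections.

## 3. Construction of the Beam

The letter $c$ denotes absolute constants, and $c'$ is chosen large compared with them. The symbol $O(\cdot)$ hides a factor of at most $\kappa^{-cn^2}$, independent of a further small parameter $\eta$. We take $\eta=\kappa^{c''n^2}$, where the absolute integer $c''$ is chosen last, and $\varepsilon=\eta^4$.

We work on an interval $(0,L)$. The substitution $u=L\tilde u(\cdot/L)$ multiplies $f$ and $g$ by constants and leads back to $(0,1)$.

**Parameters.** The beam consists of *cells* $i=0,\dots,3M-1$. A short *joint* $j$ lies between cells $j$ and $j+1$. Joint $3k-2$ will carry switch $k$, and the other joints are called *plain*. Put $\theta=\kappa^4$, $\mu_k=\theta^{k-1}$ and

$$\begin{gathered}
m_{3k-3}=4\mu_{k-1},\quad m_{3k-2}=m_{3k-1}=\mu_k,\quad w_{3k-2}=\kappa_k:=\kappa\mu_k^2\qquad(1\le k\le M),\\
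w_0=6,\qquad w_{3k-1}=w'\mu_k^2,\quad w_{3k}=w''\mu_{k+1}^2\qquad(1\le k<M),
\end{gathered}\tag{3.1}$$

where $w'=32/(7-\theta)$ and $w''=32/(16-9\theta-\theta^2)$. For $x\in\mathbb R^{3M}$ write $z_k=z_k(x)=x_{3k-2}-x_{3k-1}$, and let $\langle x,y\rangle=\sum m_ix_iy_i$.

Let $T$ be the matrix of the form $2\sum m_i^2x_i^2+\sum_{\rm plain}w_j(x_j-x_{j+1})^2$. It is block diagonal, with index sets $\{0,1\}$, $\{3k-1,3k,3k+1\}$ and $\{3M-1\}$. The blocks of order three are $\mu_k^2T_0$, where

$$T_0=\begin{pmatrix}2+w'&-w'&0\\-w'&32+w'+w''\theta^2&-w''\theta^2\\0&-w''\theta^2&(2+w'')\theta^2\end{pmatrix},\qquad
T_0\begin{pmatrix}1/4\\(9+\theta)/64\\1/(4\theta)\end{pmatrix}=\begin{pmatrix}1\\4\\\theta\end{pmatrix}.$$

The number $\tau=(T_0^{-1})_{31}$ tends to $1/96$ as $\theta\to0$. For $\dot x=T^{-1}m$ the end blocks give $|\dot x_1-1/8|\le c\theta$ and $\dot x_{3M-1}=1/(2\mu_M)$. Hence $m^T\dot x\ge1/2$ and

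$$|z_1(\dot x)+\tfrac18|\le c\theta,\qquad z_k(\dot x)=0\quad(1<k<M),\qquad z_M(\dot x)=-\frac1{4\mu_M}. \tag{3.2}$$

This is the purpose of (3.1): a change of load will act directly only on the two outer switches. Finally let

$$\alpha_{1+j}=\eta(\kappa\tau)^j,\qquad \alpha_{M-j}=\eta\mu_M^{-1}(\kappa\theta^2\tau)^j\qquad(0\le j\le n). \tag{3.3}$$

The two values for $\alpha_{n+1}$ agree. Define $q\in\mathbb R^{3M}$ by $q_{3k-2}=\alpha_kc_k$ and $q_i=0$ otherwise.

**The reference cell.** Let $Y=H^2\cap H_0^1(0,1)$ in the continuous case. In the discrete case let $Y$ be its subspace of piecewise cubics with node $1/2$. In the two cases put, respectively,

$$\phi(\xi)=\frac{1-\cos2\pi\xi}{4\pi^2},\quad P=4\pi^2;\qquad\qquad \phi(\xi)=\frac{3s^2-2s^3}{20},\quad s=2\min\{\xi,1-\xi\},\quad P=40.$$

Then $\beta=\int\phi''^2$ equals $1/2$ or $12/25$, and $\nu=\frac P2\int\phi'^4$ equals $3/(64\pi^2)$ or is rational. With $Q(u,v)=\int(u''v''-Pu'v')$ we have

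$$Q(\phi,v)=v'(1)-v'(0)\qquad\forall v\in Y. \tag{3.4}$$

In the continuous case this is integration by parts. In the discrete case it suffices to check $v=\phi$, $v=\xi(1-\xi)$ and functions odd about $1/2$.

On $Y\cap H_0^2$ the form $Q$ is nonnegative with kernel $\mathbb R\phi$. It is therefore coercive on $Y_0=\{v\in Y\cap H_0^2:v(1/2)=0\}$.

**The supports.** Joint $j$ has length $\varepsilon\ell_j$, where $\ell_j=6w_j/\sqrt{m_jm_{j+1}}$ for plain joints and $\ell_{3k-2}=48\kappa\mu_k$. Cell $i$ has length $L_i=1-\varepsilon d_i/(2\beta)$, where

$$m_id_i=-m_i^2-(Tq)_i+\sum_{\rm plain}\big(w_j+\tfrac13\ell_jm_i\big)+\sum_{\rm not\ plain}8w_j \tag{3.5}$$

and the sums run over the joints adjacent to cell $i$. Choose signs $\sigma_i$ that agree across plain joints and differ across the others. We impose

- $u=0$ at both ends of each joint;
- $\sigma_iu\ge0$ at the midpoint of cell $i$;
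- $\sigma_{3k-2}u\ge0$ at the midpoint of joint $3k-2$, which is switch $k$.

These are $10M-2$ supports. They are rational and computable in polynomial time.

Put $\mathcal F=\nu\varepsilon^{-2}(g-Pf)$ and $\mathcal G=\nu(\varepsilon\beta)^{-1}g$. Maximizing $f$ on $K\cap\partial S_\rho$ means minimizing $\mathcal F$ on $K\cap\{2\mathcal G=r\}$, where $\rho^2=\varepsilon\beta r/\nu$. For $\lambda=(1-\varepsilon p/\beta)/P$, the functional $\mathcal F-p\mathcal G$ is a fixed positive multiple of $\lambda g-f$. We compare it with

$$\begin{aligned}E_p(x,\gamma,\omega)={}&\sum_i\Big(\frac{m_i^2}4(x_i^4-2x_i^2)-\frac p2m_ix_i^2\Big)+\sum_j\frac{w_j}2(x_j-x_{j+1})^2\\&+9\sum_k\kappa_k\big(\gamma_kz_k+\tfrac12\gamma_k^2\big)+\tfrac12|\omega|^2.\end{aligned}\tag{3.6}$$

**Lemma 3.7.** *There are linear coordinates $U=(x,\gamma,\omega)\in\mathbb R^{3M}\times\mathbb R^M\times Z$ on $V$, with $Z$ a Hilbert space, in which $K=\{x\ge0,\gamma\ge0\}$. The value of $u$ at switch $k$ is $\sigma_{3k-2}\mu_k^{5/2}\gamma_k$ times a positive factor independent of $k$. The functions*

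$$\mathcal F-E_0+\tfrac12\sum(Tq)_ix_i^2\qquad\text{and}\qquad\mathcal G-\tfrac12\langle x,x\rangle$$

*vanish at $0$ together with their gradients, and their second derivatives are $O(\eta^2)$ for $|U|=O(1)$.*

**Proof.** Let $\xi\in[0,1]$ be the local coordinate on each cell or joint. Let $\phi_i=L_i^2\phi(\xi)$ on cell $i$ and zero elsewhere. For $v_j\in Y$ let $\tilde v_j=\varepsilon^{3/2}\ell_j^2v_j(\xi)$ on joint $j$. Continue $\tilde v_j$ as a $C^1$ function by cubics on the two adjacent half cells and by zero beyond them. Every $u\in V$ has a unique representation

$$u=\sqrt{\varepsilon/\nu}\Big(\sum A_i\phi_i+\sqrt\varepsilon\,v\Big),\qquad A_i=\sigma_i\sqrt{m_i}\,x_i,\qquad v=\sum\tilde v_j+\sum\psi_i,$$

where $\psi_i\in Y_0$ is placed on cell $i$.

Since $\tilde v_j'=\sqrt\varepsilon\ell_jv_j'$ on the joint, the continuations have $H^2$-norm $O(\sqrt\varepsilon)\|v_j\|$. Also $Q(\phi_i,\phi_i)=\beta L_i(1-L_i^2)=\varepsilon d_i+O(\varepsilon^2)$. By (3.4), $Q(\phi_i,v)$ equals the increment of $v'$ over cell $i$ up to $O(\varepsilon)\|v\|$. So, up to a form of size $O(\sqrt\varepsilon)$, the quadratic part of $\mathcal F$ is

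$$\tfrac12\sum_i\big(d_iA_i^2+Q(\psi_i,\psi_i)\big)+\sum_j\ell_j\int_0^1\big(\tfrac12v_j''^2-\bar A_jv_j''\big),\qquad\bar A_j=(1-\xi)A_j+\xi A_{j+1},$$

with $Q(\psi_i,\psi_i)$ taken on the reference cell. In the same sense $\mathcal G=\frac12\sum A_i^2$.

The rest of $\mathcal F$ is $\nu P\varepsilon^{-2}\int R(u')$, where $R(s)=\frac12s^2+1-\sqrt{1+s^2}\ge0$ and $|R''(s)-\frac32s^2|\le cs^4$. Its second derivative therefore agrees with that of $\frac14\sum A_i^4$ up to $O(\sqrt\varepsilon)$.

Define $y_j\in Y$ by $y_j''=v_j''-\bar A_j$. The term of joint $j$ becomes

$$\frac{\ell_j}2\int y_j''^2-\frac{\ell_j}6(A_j^2+A_jA_{j+1}+A_{j+1}^2).$$

For $j=3k-2$ define $\gamma_k$ by $v_j(\frac12)=\sigma_j\sqrt{\mu_k}\gamma_k/16$. Then $y_j(\frac12)=\sigma_j\sqrt{\mu_k}(\gamma_k+z_k)/16$. The least value of $\int y''^2$ on $Y$ under $y(\frac12)=1$ is 48. Splitting off the minimizer orthogonally gives

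$$\frac{\ell_j}2\int y_j''^2=\frac92\kappa_k(\gamma_k+z_k)^2+\frac{\ell_j}2\int(y_j^0)''^2,\qquad y_j^0(\tfrac12)=0.$$

Let $\omega$ consist of the $\psi_i$, the $y_j$ of the plain joints and the $y_j^0$. Norm it so that their terms add up to $\frac12|\omega|^2$. The choice of $\ell_j$ gives the mixed terms of (3.6), and (3.5) gives the required coefficients of $x_i^2$. ∎

## 4. The Bifurcating Branch

We first study the minima of $E_p$ on $K$, which exist by coercivity. They satisfy $\omega=0$ and $\gamma_k=z_k^-$, where $z^\pm=\max\{\pm z,0\}$. At a minimum, joint $3k-2$ therefore contributes $\kappa_kS(z_k)$ to $\partial E_p/\partial x_{3k-2}$ and $-\kappa_kS(z_k)$ to $\partial E_p/\partial x_{3k-1}$. Call switch $k$ *firm* if $x_{3k-1}\le x_{3k-2}/36$.

**Lemma 4.1.** *Let $(x,\gamma,0)$ minimize $E_p$ on $K$, with $p\le0$. Then $x_i\le2$ for all $i$, and $x=0$ if $p\le-6\mu_0$. At a switch that is not firm, $x_{3k-2},x_{3k-1}\ge1/432$. Moreover $\max x_i=O(\min x_i)$.*

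**Proof.** We have $\partial E_p/\partial x_i\ge0$, with equality if $x_i>0$. After division by $m_i^2$, the cell term of this derivative is $x_i^3+(|p|/m_i-1)x_i$. If $x_i$ is at least as large as its neighbors, the joints contribute at least $-8\kappa x_i$. For a positive largest component this gives $x_i^2\le1+8\kappa$. It gives a contradiction if $p\le-6\mu_0$.

Suppose $p\le-6\mu_k$. Then $|p|/m_i\ge3/2$ for all $i\ge3k-1$. By the same argument, a positive maximum over these indices can only be attained at $3k-1$. There

$$5x_{3k-1}\le\kappa S(z_k)\le8\kappa(x_{3k-2}+x_{3k-1}).$$

So switch $k$ is firm.

Suppose instead $p\ge-6\mu_k$, and let $i=3k-3$. As a function of $x_i$ alone, $E_p/m_i^2$ is $\frac14x_i^4-\frac12Ax_i^2-Bx_i$ plus a constant, where $B\ge0$ and

$$A\ge1-\tfrac32\theta-\tfrac1{16}(w'+6\theta^2)\ge\tfrac14.$$

Hence $x_i\ge1/2$. With $w=w_i/\mu_k^2\in[2,6]$, the inequality at $i+1$ gives $(9+w)x_{i+1}\ge w/2-16\kappa$. Thus $x_{3k-2}\ge1/12$. If the switch is not firm, then also $x_{3k-1}\ge1/432$.

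For the last assertion we may assume $p\ge-6\mu_0$. If cell $i$ is next to a switch that is not firm, then $x_{i\pm1}\le864x_i$. Otherwise all couplings of cell $i$ are of the form $w_j(x_i-x_{i\pm1})$, and $\partial E_p/\partial x_i\ge0$ gives $x_{i\pm1}\le\kappa^{-cn}x_i$. Multiply these bounds along the chain. ∎

The next lemma adapts the Picone identity used for uniqueness of positive solutions (cf. [1]). Given $x\ne0$, let $|\Delta|_\perp$ be the distance of $\Delta$ from the line $\mathbb R(x,0,0)$.

**Lemma 4.2.** *For $p\le0$ the minimum $\hat U=(x,\hat\gamma,0)$ of $E_p$ on $K$ is unique. For $p=0$ it is $\bar U=(\mathbf 1,0,0)$. If $\hat U\neq0$, then with a constant $\Lambda=O(1)$,*

$$|U-\hat U|_\perp^2\le\Lambda\big(E_p(U)-E_p(\hat U)\big)\qquad\forall U\in K, \tag{4.3}$$

$$|\Delta|_\perp^2\le\Lambda E_p''(\hat U)[\Delta,\Delta] \tag{4.4}$$

*for all $\Delta$ whose $\gamma$-components vanish at the firm switches.*

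**Proof.** Let $\hat U\ne0$ be a minimum. By Lemma 4.1, $x>0$, so all derivatives $\partial E_p/\partial x_i$ vanish at $\hat U$. Let $U=(y,\gamma,\omega)$, with $y\ge0$ and with $\gamma_k\ge0$ at the firm switches. Put $h=y-x$ and $e=\gamma-\hat\gamma$. Subtracting $\sum_i(\partial E_p/\partial x_i)(y_i^2-x_i^2)/(2x_i)=0$, we obtain

$$E_p(U)-E_p(\hat U)=\tfrac14\sum m_i^2(y_i^2-x_i^2)^2+\sum_jD_j+9\sum_k\kappa_kR_k+\tfrac12|\omega|^2,$$

where

$$D_j=\frac{w_j}2x_jx_{j+1}\Big(\frac{h_j}{x_j}-\frac{h_{j+1}}{x_{j+1}}\Big)^2$$

and, with $j=3k-2$,

$$R_k=z_k(x)^+e_k+e_kz_k(h)+\frac{e_k^2}2-\hat\gamma_k\Big(\frac{h_j^2}{2x_j}-\frac{h_{j+1}^2}{2x_{j+1}}\Big).$$

At a firm switch, $R_k=\gamma_kz_k(y)+\frac12\gamma_k^2\ge\frac14\gamma_k^2-(z_k(y)^-)^2$. Since $z_k(y)^-\le|y_{j+1}-y_jx_{j+1}/x_j|$,

$$9\kappa_k(z_k(y)^-)^2\le18\frac{x_{j+1}}{x_j}D_j\le\tfrac12D_j.$$

At any other switch, Lemma 4.1 gives $R_k\ge z_k(x)^+e_k+\frac14e_k^2-c(h_j^2+h_{j+1}^2)$. The resulting negative term is absorbed by half of the quartic terms, because $\kappa_k=\kappa m_i^2$ and $(y_i^2-x_i^2)^2\ge h_i^2/432^2$ for $i=j,j+1$. Altogether

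$$\begin{aligned}E_p(U)-E_p(\hat U)\ge{}&9\sum_{\rm not\ firm}\kappa_kz_k(x)^+e_k+\tfrac18\sum m_i^2(y_i^2-x_i^2)^2\\&+\tfrac12\sum D_j+\sum\kappa_ke_k^2+\tfrac12|\omega|^2.\end{aligned}\tag{4.5}$$

For $U\in K$ the first sum is nonnegative, which proves uniqueness. The same computation applies to the critical point $\bar U$ of $E_0$, so $\bar U$ is the minimum.

The last assertion of Lemma 4.1 gives $|h-(h_0/x_0)x|^2=O(\sum D_j)$, and (4.3) follows. For (4.4) take $U=\hat U+s\Delta$. The first sum in (4.5) is then $sE_p'(\hat U)\Delta$, and we compare the terms of order $s^2$. ∎

By uniqueness and compactness, $\hat U$ is continuous in $p$. Hence, as $p$ runs through $[-6\mu_0,0]$, the quantity $\langle x,x\rangle$ takes every value between $0$ and $\bar r=\sum m_i$. We now return to the beam.

**Lemma 4.6.** *Let $\hat U\ne0$ be as in Lemma 4.2, and let $r=(1+O(\eta))\langle x,x\rangle$. Then $\mathcal F$ has exactly one minimum $U$ on $K\cap\{2\mathcal G=r\}$. It satisfies $|U-\hat U|=O(\sqrt{\eta r})$, and its multiplier is $p+O(\sqrt\eta)$.*

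**Proof.** A minimum $U$ exists, since $f$ is weakly continuous and increases along rays. A multiple $(1+O(\eta))\hat U$ is admissible, and $\mathcal F=O(r)$ there. Now $\mathcal F$ dominates its quadratic part. By Lemma 3.7, adding $O(1)\mathcal G$ to that part gives a form bounded below by $|U|^2/O(1)$. Hence $|U|=O(\sqrt r)$.

On such a ball $\mathcal F-p\mathcal G=E_p+O(\eta r)$. Comparison with the admissible multiple of $\hat U$ and (4.3) give $|U-\hat U|_\perp=O(\sqrt{\eta r})$. The first component $y$ of $U$ satisfies $y\ge0$ and $\langle y,y\rangle=(1+O(\eta))\langle x,x\rangle$. Therefore $|U-\hat U|=O(\sqrt{\eta r})$.

The multiplier is $p_U=\mathcal F'(U)U/r$. Since $E_0'(\hat U)\hat U=p\langle x,x\rangle$, it equals $p+O(\sqrt\eta)$.

Let $\mathcal L=\mathcal F-p_U\mathcal G$. At a firm switch, Lemma 4.1 gives

$$\partial\mathcal L(U)/\partial\gamma_k=9\kappa_kz_k(x)+O(\sqrt{\eta r})>0.$$

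So every minimum has $\gamma_k=0$ at the firm switches.

Suppose $U+\Delta$ is a second minimum. Then $\mathcal G'(2U+\Delta)\Delta=0$. For the first component $h$ of $\Delta$ this gives $\langle x,h\rangle=O(\sqrt{\eta r}\,|\Delta|)$, and hence $|\Delta|=O(|\Delta|_\perp)$. Between the two minima $\mathcal L''=E_p''(\hat U)+O(\sqrt\eta)$, so (4.4) gives $\mathcal L''[\Delta,\Delta]>0$ there. Since $\mathcal L'(U)\Delta\ge0$, we obtain $\mathcal L(U+\Delta)>\mathcal L(U)$, a contradiction. ∎

This proves uniqueness for $0<r\le\bar r+O(\eta)$. Continuity follows in the usual way: weak limits of maxima are maxima, and the norms converge. Finally, $f(u)$ and $\frac12f'(u)u$ both differ from $\frac12\int u'^2$ by terms of order $\rho^4$, so $\lambda_\rho\to\lambda_1$. This establishes Definition 2.1(a).

## 5. Contact Sets Along the Branch

For $|t|\le1$ let

$$r(t)=\bar r+2m^Tq-16\eta t\,m^T\dot x, \tag{5.1}$$

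and let $\rho(t)$ be the corresponding norm. This gives Proposition 2.8(a).

We have

$$E_0''(\bar U)[(h,e,\omega)]^2=h^TTh+\sum\kappa_k\big(9(e_k+z_k(h))^2-8z_k(h)^2\big)+|\omega|^2.$$

Since $T\ge2\,\mathrm{diag}(m_i^2)$, this form is positive definite with inverse $O(1)$. Lemma 3.7 and Lemma 4.6, with $\hat U=\bar U$, now give Definition 2.1(b). So Proposition 2.8(b) holds.

For $I\subset\{1,\dots,M\}$ consider the equations for a critical point $(U,p)$ of $\mathcal F$ under the constraints $2\mathcal G=r(t)$ and $\gamma_k=0$, $k\in I$. We compare them with the affine system

$$\begin{gathered}
T(x-\mathbf 1-q)-pm+\sum_k\kappa_k(z_k+9\gamma_k)\nabla z_k=0,\qquad\omega=0,\\
\gamma_k=0\ \ (k\in I),\qquad 9\kappa_k(z_k+\gamma_k)=0\ \ (k\notin I),\qquad\bar r+2m^T(x-\mathbf 1)=r(t).
\end{gathered}\tag{5.2}$$

Let $d=|U-\bar U|+|p|\le1$. By Lemma 3.7,

$$\text{the two systems differ by }O(\eta^2+d^2),\text{ and their derivatives by }O(\eta+d). \tag{5.3}$$

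By the definiteness just shown, the operator in (5.2) has an inverse of size $O(1)$. Its solution $(U^I,p^I)$ is therefore $(\bar U,0)+O(\eta)$.

**Lemma 5.4.** *At $U^I$, the numbers $\tilde\zeta_k=z_k/\alpha_k$ and $\tilde s_k=(z_k+9\gamma_k)/\alpha_k$ satisfy (2.7) with errors at most $c\kappa\Gamma^3$. Moreover $|\tilde\zeta_k-\zeta_k^I(t)|\le\frac12\sqrt\kappa$.*

**Proof.** The first equation of (5.2) reads

$$x-\mathbf 1=q+p\dot x-\sum_k\kappa_k\alpha_k\tilde s_k\,T^{-1}\nabla z_k. \tag{5.5}$$

Inserting it into the last equation gives

$$(p+8\eta t)\,m^T\dot x=\sum_k\kappa_k\alpha_k\tilde s_kz_k(\dot x).$$

By (3.2) and (3.3), $|p+8\eta t|\le c\kappa\eta\max|\tilde s_k|$. Applying $z_k$ to (5.5) gives

$$\alpha_k\tilde\zeta_k=\alpha_kc_k+pz_k(\dot x)+\kappa\tau\alpha_{k-1}\tilde s_{k-1}+\kappa\theta^2\tau\alpha_{k+1}\tilde s_{k+1}-\kappa\tau_k\alpha_k\tilde s_k.$$

Here terms with index $0$ or $M+1$ are omitted, and $\tau_k=\mu_k^2\nabla z_k^TT^{-1}\nabla z_k\in[0,1]$.

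Divide by $\alpha_k$. By (3.3), each neighbor that occurs in (2.7) receives the coefficient 1, and each other neighbor receives $(\kappa\theta\tau)^2$. By (3.2), the term containing $p$ gives $t$ for $k=1$, gives $2t$ for $k=M$, and vanishes otherwise. All errors are at most $c\kappa(1+\max|\tilde\zeta_k|)$.

We have $\tilde s_k=\tilde\zeta_k$ on $I$ and $\tilde s_k=-8\tilde\zeta_k$ off $I$. The recursion amplifies its data by at most $c8^n$. This gives first $\max|\tilde\zeta_k|\le c\Gamma^3$, and then $|\tilde\zeta_k-\zeta_k^I|\le c\kappa\Gamma^6\le\frac12\sqrt\kappa$. ∎

**Proof of Proposition 2.8(c).** Let $U$ be the minimum for $r(t)$, and let $I$ be the set of switches it touches. By Lemma 4.6, $d=O(\sqrt\eta)$. In particular $x>0$, so $U$ solves the nonlinear system for $I$. Applying (5.3) once gives $d=O(\eta)$. Applying it again gives $U=U^I+O(\eta^2)$.

Reactions and gaps are nonnegative. Hence $\tilde\zeta_k\ge-O(\eta)$ on $I$ and $\tilde\zeta_k\le O(\eta)$ off $I$, so that $\tilde s_k=S(\tilde\zeta_k)+O(\eta)$. Since $S$ has Lipschitz constant 8, the argument of Lemma 5.4 gives $|\tilde\zeta_k-\zeta_k(t)|\le\frac12\sqrt\kappa$. Comparing this with the sign conditions proves (c). ∎

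## 6. Long Paths and NP-Hardness

We call a switch *closed* if it is touched and *open* otherwise.

**Proof of Theorem 2.2.** Let $n=2N-1$, $R=65^N$ and

$$c_1=0,\qquad c_{2i}=-R,\quad c_{2i+1}=1-8R\quad(1\le i<N),\qquad c_{2N}=R,\qquad c_k=3\quad(k>2N). \tag{6.1}$$

This gives $40N-12$ supports. Call switch $2i-1$ *bit* $i$, and write $y_i=\zeta_{2i-1}$. For $|t|\le1$, induction gives $|y_i|\le65^{i-1}$, $\zeta_{2i}\le-1$ for $i<N$, and $\zeta_k\ge1$ for $k\ge2N$. The recursion reduces to

$$y_1=t,\qquad y_{i+1}=1-8S(y_i). \tag{6.2}$$

Prescribe arbitrary signs for $y_1,\dots,y_N$. Take $y_N=\pm\frac12$. Going backwards, put $y_i=(1-y_{i+1})/8$ for a positive sign and $y_i=(y_{i+1}-1)/64$ for a negative sign. Then $1/128\le|y_i|\le1/2$, and (6.2) holds with $t=y_1$. By Proposition 2.8, all $2^N$ states of the bits occur. ∎

The next proof compares two slightly different counters. We take this idea from Disser and Skutella [3].

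**Proof of Theorem 2.3.** The problem PARTITION asks whether given positive integers $b_1,\dots,b_l$ satisfy $\sum\pm b_i=0$ for some choice of signs. It is NP-complete [7]. Let $n=2l+1$. An *itinerary* is a vector $\Pi=(\Pi_0,\dots,\Pi_{n-1})$ with $\Pi_0=1$ and all ratios $\Pi_k/\Pi_{k-1}\in\{1,-\frac18\}$.

Put $A=9\cdot8^l(2+\sum b_i)$, and define an integer vector $e$ by the linear form

$$e^T\Pi=\sum_{i=1}^l(-8)^{i-1}\Big[b_i(16\Pi_{2i-1}-7\Pi_{2i-2})+A^{l+1-i}(8\Pi_{2i}+\Pi_{2i-2})\Big].$$

Group the ratios of an itinerary into $l$ consecutive pairs. If the two ratios differ in every pair, then $e^T\Pi=9\sum\pm b_i$, and all choices of signs occur. Otherwise let $i$ be the first pair with equal ratios. Its term containing $A$ is at least $\frac98A^{l+1-i}$, while all other terms together have modulus at most $A^{l+1-i}$. Hence PARTITION is solvable if and only if $e^T\Pi=0$ for some itinerary.

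Let $B=8^n(5+\sum|e_k|)$, $a_k=B^{n-k}$ for $0\le k<n$, and $a'=a+e$. In both vectors the entries are positive, and each exceeds the sum of the later ones. Consider, for $t\in\mathbb R$,

$$\zeta_1=t-a_0,\qquad\zeta_{k+1}=S(\zeta_k)-a_k\quad(1\le k<n),$$

and define $\zeta'$ in the same way from $a'$. Let $\Pi_k/\Pi_{k-1}$ be $1$ if $\zeta_k\ge0$ and $-\frac18$ otherwise. Solving backwards gives

$$t=a^T\Pi+\Pi_{n-1}\zeta_n. \tag{6.3}$$

Conversely, for any itinerary, $t=a^T\Pi$ gives $\zeta_n=0$. Indeed, in the backward recursion $|\zeta_{k+1}|\le\sum_{j>k}a_j<a_k$, so both branches of $S^{-1}$ are available. The same statements hold for $a'$.

If two itineraries first differ at index $k$, then

$$|a^T\Pi-a'^T\Pi'|\ge8^{-n}B^{n-k}-4B^{n-k-1}-\sum|e_j|>0.$$

So $a^T\Pi=a'^T\Pi'$ holds exactly when $\Pi=\Pi'$ and $e^T\Pi=0$. If PARTITION is solvable, then $\zeta_n=\zeta_n'=0$ for some $|t|\le2B^n$. If it is not, (6.3) gives $|\zeta_n|+|\zeta_n'|\ge8^{-n}$ for all $t$, because the numbers $a^T\Pi$ and $a'^T\Pi'$ are multiples of $8^{-n}$.

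In (2.7) take $c_{k+1}=-a_k$ and $c_{M-k}=-2a_k'$ for $0\le k<n$, and $c_{n+1}=-\frac128^{-n}$. Then

$$\zeta_{n+1}=-\tfrac128^{-n}+S(\zeta_n)+2S(\zeta_n').$$

In the solvable case this equals $-\frac128^{-n}$ for some $|t|\le2B^n$. Otherwise it is at least $\frac128^{-n}$ for all $t$.

Divide all $c_k$ by $4B^n$. By homogeneity, the relevant $t$ now satisfies $|t|\le\frac12$. Apply Proposition 2.8 with $\sqrt\kappa\le8^{-n-1}B^{-n}$. Choose rational $\rho_1\in[\rho(1),\rho(\frac12)]$ and $\rho_2\in[\rho(-\frac12),\rho(-1)]$, which requires polynomially many digits. The instance is regular, and switch $n+1$ opens somewhere in $[\rho_1,\rho_2]$ if and only if PARTITION is solvable. ∎

## 7. The Number of Newton Steps

We prove Theorem 2.5 for the beam given by (6.1), with $\rho'=\rho(\frac19)$ and $\rho''=\rho(-1)$. At $t=\frac19$ all $y_i$ equal $\frac19$, so all bits are closed. At $t=-1$ all bits are open.

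From now on $t=-1$. We consider only sets $I$ that contain all $k\ge2N$ and none of $2,4,\dots,2N-2$. Write $y_i=\zeta^I_{2i-1}$. Then

$$y_1=-1,\qquad y_{i+1}=\begin{cases}1-8y_i&\text{if bit $i$ is closed},\\1+64y_i&\text{if bit $i$ is open}.\end{cases}\tag{7.1}$$

Thus $1\le|y_i|\le65^{i-1}$. As before, $\zeta^I_{2i}\le-1$ for $i<N$ and $\zeta^I_k\ge1$ for $k\ge2N$.

**The steps.** Suppose an iterate is within $O(\eta)$ of $\bar U$. Its multiplier $p=\mathcal F'(U)U/r$ is then $O(\eta)$, and the Hessian is uniformly definite. So no shift occurs for small $\delta$. Newton's method is invariant under our changes of variables. By (5.3), a full step with closed set $I$ leads to $U^I+O(\eta^2)$. The step is tangent to the level surface, so the rescaling factor is $1+O(\eta^2)$.

We shall see that at most $N$ shortened steps occur in succession. By induction, all iterates therefore stay within $O(\eta^2)$ of the convex hull of the starting point and the $U^I$, and these estimates remain valid.

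By Lemma 5.4, the *scaled gap* $\gamma_k/\alpha_k$ of an open switch at the end of a full step is $-\zeta_k^I$ up to $\sqrt\kappa$. In particular, the switches $2,4,\dots,2N-2$ stay open.

**The reactions.** The nodal basis function of switch $k$ is supported in its joint, so it involves only $\gamma_k$ and $\omega$. The derivative of $\mathcal F-p\mathcal G$ with respect to $\omega$ is $O(\eta^2)$ at the iterates. By Lemma 3.7, the reaction at a closed switch is a common positive multiple of $\mu_k^{-5/2}(9\kappa_kz_k+O(\eta^2))$. After a full step it is therefore proportional to

$$\alpha_k\mu_k^{-1/2}(\zeta_k^I+\text{an error of modulus at most }\sqrt\kappa).$$

It is positive for $k\ge2N$. For $k\le n$ the prefactor is $\eta(\tau/\kappa)^{k-1}$, and $\tau/\kappa$ is much larger than $65^N$. Hence:

(7.2) *After a full step, the only support that can be released is the closed bit of highest index with $y_i<0$.*

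At the starting point the quantities $z_k$ differ from those of $u_{\rho'}$ by $O(\eta^2)$. So all reactions are positive, and the first step is a full step with all bits closed. Whenever the algorithm postpones a release, it takes another full step with the same $I$. Such steps only increase the count.

**Lemma 7.3.** *Suppose that after a full step the bits $i$ and $i+1$ are closed, the bits $i+2,\dots,N$ are open, and $y_i\le-1$. Bits of index above $N$ are ignored. If bit $i$ is released, the following steps close the bits $N,N-1,\dots,i+2$, one at a time and without a release. Then a full step is taken. No other switch changes.*

**Proof.** Let $y_j^*$ be the values (7.1) after bit $i$ is opened. For $0\le\xi\le1$ put

$$G_i(\xi)=\xi|y_i|,\qquad G_j(\xi)=-(1-\xi)y_j-\xi y_j^*\quad(j\ge i+2).$$

From (7.1) we get $G_j(0)\ge1$ and $G_j(1)\le-1$ for $j\ge i+2$, and

$$G_{j+1}=64G_j-1\quad(j\ge i+2),\qquad G_{i+2}=7+64|y_i|-576G_i. \tag{7.4}$$

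Closing a bit does not change the values (7.1) of earlier bits. So, while bits close from the highest index downwards, the scaled gaps of bit $i$ and of the later open bits equal $G_j(\xi)$ up to $2\sqrt\kappa$. Here $1-\xi$ is the product of the factors $(1-\text{steplength})$ since the release. The scaled gaps of open bits before $i$ stay within $2\sqrt\kappa$ of constants that are at least 1.

Let $j\ge i+2$ be the highest open bit. A full step would make its gap negative, so the step is shortened. As long as this gap is nonnegative, $G_j\ge-2\sqrt\kappa$. Then (7.4) gives $G_{j'}\ge1/65$ for $i+2\le j'<j$. Thus bit $j$ alone closes.

At that moment $G_{i+2}\ge-2\sqrt\kappa$, so (7.4) gives $G_i\le|y_i|/8$. A full step would move the scaled gap of bit $i$ to about $|y_i|$. The gradient in the free variables is therefore not zero, and no release is permitted. Once the bits $i+2,\dots,N$ are closed, the full step is admissible. ∎

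**Proof of Theorem 2.5.** Put $t_{N+1}=t_{N+2}=0$ and $t_i=t_{i+1}+t_{i+2}+1$. We prove the following by downward induction on $i$. Suppose that after a full step the bits $i,\dots,N$ are closed and $y_i\le-1$. Then $t_i$ releases are needed before all these bits are open, and the earlier bits do not change in the meantime.

By (7.1), $y_{i+1}\ge1$ and $y_{i+2}\le-1$. By the induction hypothesis, the algorithm first spends $t_{i+2}$ releases on opening the bits $i+2,\dots,N$. By (7.2), the next release is that of bit $i$. Lemma 7.3 then leads to a full step after which the bits $i+1,\dots,N$ are closed and $y_{i+1}=1+64y_i\le-1$. Another $t_{i+1}$ releases are needed. This completes the induction.

The hypothesis holds for $i=1$ after the first step. Each iteration releases at most one support, and $t_1=F_{N+2}-1$. ∎
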